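# A Short Proof of a Sharp Error Bound for Surrogate Solutions of Fredholm Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Kůrková's upper bound on errors in approximation of solutions of Fredholm integral equations by one-hidden-layer networks is proven directly from the definitions. The proof consists of one exchange of integrals, one expansion of a square, and a telescoping sum. It improves the factor $1/\sqrt n$ to $1/(1+\sqrt n)$, which is shown to be optimal for every number $n$ of network units.

**Keywords** Fredholm integral equations · Surrogate solutions · One-hidden-layer networks · Variational norm · Sharp rates of approximation

## 1 Introduction

When the solution of an integral equation is expensive to evaluate, it can be replaced with the input–output function of a neural network. One then needs to know how many units suffice for a prescribed accuracy. For Fredholm equations of the second kind, Gnecco et al. [1] studied this question for kernel units. Kůrková [2, Theorem 4] obtained an explicit bound of order $1/\sqrt n$ for networks with $n$ units from a general dictionary.

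Her proof combines an $\mathcal L^1$-estimate of the solution with three auxiliary results. The first bounds the variational norm of a function represented by an integral. Such bounds have been derived using Bochner integration [3] and Hahn–Banach separation [4]. The second compares variational norms induced by two dictionaries [5]. Together they place the function to be approximated in a closed convex hull. The third, the Maurey–Jones–Barron theorem [6–8], approximates elements of this hull by random sampling or by a greedy algorithm.

In this note, we prove the theorem without any of the three results. We never show that the function to be approximated belongs to a convex hull. Instead, we read off from the equation that one copy of this function can be exchanged for one network unit at a fixed cost in squared distance, and we add up $n$ such costs.

Several ingredients have precedents. The $\mathcal L^1$-estimate is the one from [2], and testing an integral representation against linear functionals is the idea used in [4]. Closest to our exchange step is the analysis of the relaxed greedy algorithm by Barron et al. [9], which contains a rescaled form of the same recurrence. The step is also related to derandomization of Maurey's argument by conditional expectations (see [10]). The normalization by $n+\sqrt n$ is familiar from the minimax estimator of Hodges and Lehmann [11]. Our contribution is the direct passage from the equation to a recurrence for distances, together with a starting point which makes the resulting bound sharp.

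Sections 2 and 3 fix notation for networks and for integral equations. Section 4 contains the proof and an example attaining the bound. In Sect. 5, the proof is compared with other available arguments.

## 2 Approximation by One-Hidden-Layer Networks

Let $X\subset\mathbb R^d$ be compact. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the real space $\mathcal L^2(X)$, and $\|h-A\|:=\inf_{v\in A}\|h-v\|$ for the distance of $h$ from a set $A$.

A *dictionary* is a bounded nonempty set $G\subset\mathcal L^2(X)$. We put $s_G:=\sup_{g\in G}\|g\|$ and $\pm G:=G\cup -G$. Networks with $n$ hidden units from $G$ and a linear output compute the elements of

$$\operatorname{span}_n G:=\Big\{\sum_{i=1}^n w_ig_i \;\Big|\; w_i\in\mathbb R,\ g_i\in G\Big\},\qquad \operatorname{span}_0G:=\{0\}.$$

The *$G$-variation* of $v\in\mathcal L^2(X)$ is

$$\|v\|_G:=\inf\{c>0\mid v/c\in\operatorname{cl}\operatorname{conv}(\pm G)\}.$$

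We use only one consequence of this definition: if $\|v\|_G$ is finite, then for all $u\in\mathcal L^2(X)$,

$$|\langle u,v\rangle|\le\|v\|_G\,\sup_{g\in\pm G}\langle u,g\rangle. \tag{1}$$

Indeed, the inequality $|\langle u,z\rangle|\le\sup_{g\in\pm G}\langle u,g\rangle$ holds for $z\in\pm G$ and is preserved by convex combinations and limits. So it holds for $z=v/c$ with any $c$ admitted in the infimum.

## 3 Fredholm Equations of the Second Kind

For a bounded measurable *kernel* $K:X\times X\to\mathbb R$, a *parameter* $\lambda\in\mathbb R$, and *data* $f\in\mathcal L^1(X)$, consider the equation

$$\phi-\lambda T_K\phi=f,\qquad\text{where}\quad (T_K\phi)(x):=\int_X\phi(y)K(x,y)\,dy. \tag{2}$$

As in [2], let $\rho_K:=\int_X\sup_{y\in X}|K(x,y)|\,dx$. Every $\psi\in\mathcal L^1(X)$ satisfies $|(T_K\psi)(x)|\le\|\psi\|_{\mathcal L^1}\sup_{y\in X}|K(x,y)|$. Hence $T_K\psi$ is bounded, so it belongs to $\mathcal L^2(X)$, and

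$$\|T_K\psi\|_{\mathcal L^1}\le\rho_K\|\psi\|_{\mathcal L^1}. \tag{3}$$

When $|\lambda|\rho_K<1$, the map $\psi\mapsto f+\lambda T_K\psi$ is thus a contraction, and (2) has exactly one solution in $\mathcal L^1(X)$. Since $\mathcal C(X)\subset\mathcal L^2(X)\subset\mathcal L^1(X)$, this setting covers both the continuous and the square integrable solutions treated in [2]. The assumption made there that $1/\lambda$ is not an eigenvalue of $T_K$ holds automatically.

## 4 Sharp Rates of Convergence of Surrogate Solutions

The next theorem implies [2, Theorem 4], where the denominator contains $\sqrt n$ in place of $1+\sqrt n$.

**Theorem 1** *Let $X\subset\mathbb R^d$ be compact, $K:X\times X\to\mathbb R$ bounded and measurable, $|\lambda|\rho_K<1$, and $f\in\mathcal L^1(X)$. Let $G\subset\mathcal L^2(X)$ be a dictionary with $c_{G,K}:=\sup_{y\in X}\|K(\cdot,y)\|_G<\infty$. Then for the solution $\phi$ of (2) and every positive integer $n$,*

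$$\|\phi-f-\operatorname{span}_nG\|\le\frac{s_G\,c_{G,K}\,|\lambda|\,\|f\|_{\mathcal L^1}}{(1-|\lambda|\rho_K)\,(1+\sqrt n)}. \tag{4}$$

**Proof** Put $h:=\phi-f=\lambda T_K\phi$ and $w:=c_{G,K}|\lambda|\,\|\phi\|_{\mathcal L^1}$, and let $u\in\mathcal L^2(X)$. As $K$ is bounded and $u,\phi$ are integrable, Fubini's theorem and (1) give

$$\langle u,h\rangle=\lambda\int_X\phi(y)\,\langle u,K(\cdot,y)\rangle\,dy\le w\sup_{g\in\pm G}\langle u,g\rangle. \tag{5}$$

Expanding the square, we get

$$\inf_{g\in\pm G}\|u-wg\|^2\le\|u\|^2-2\langle u,h\rangle+w^2s_G^2=\|u-h\|^2+w^2s_G^2-\|h\|^2. \tag{6}$$

For $k\ge0$, let $D_k:=\|(k+\sqrt n)\,h-\operatorname{span}_kG\|^2$. Apply (6) to $u=(k+1+\sqrt n)\,h-v$ with $v\in\operatorname{span}_kG$. The left-hand side is at least $D_{k+1}$, so taking the infimum over $v$ yields

$$D_{k+1}\le D_k+w^2s_G^2-\|h\|^2 .$$

Since $D_0=n\|h\|^2$, summation over $k=0,\dots,n-1$ gives $D_n\le n\,w^2s_G^2$. The set $\operatorname{span}_nG$ is invariant under multiplication by nonzero scalars, and so

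$$\|h-\operatorname{span}_nG\|=\frac{\sqrt{D_n}}{n+\sqrt n}\le\frac{w\,s_G}{1+\sqrt n}.$$

Finally, (2) and (3) give $\|\phi\|_{\mathcal L^1}\le\|f\|_{\mathcal L^1}+|\lambda|\rho_K\|\phi\|_{\mathcal L^1}$. Thus $w\le c_{G,K}|\lambda|\,\|f\|_{\mathcal L^1}/(1-|\lambda|\rho_K)$, and (4) follows. □

As an illustration, take the Gaussian kernel $K(x,y)=e^{-b|x-y|^2}$ with $b>0$ and the dictionary $G=\{K(\cdot,y)\mid y\in X\}$ of Gaussian radial units. With $\mu$ denoting the Lebesgue measure, we have $\rho_K=\mu(X)$, $s_G\le\sqrt{\mu(X)}$, and $c_{G,K}\le1$. So for $|\lambda|\mu(X)<1$,

$$\|\phi-f-\operatorname{span}_nG\|\le\frac{\sqrt{\mu(X)}\,|\lambda|\,\|f\|_{\mathcal L^1}}{(1-|\lambda|\mu(X))(1+\sqrt n)}.$$

Particular dictionaries may allow faster rates. The following proposition shows that in the generality of Theorem 1, the factor $1/(1+\sqrt n)$ cannot be decreased for any $n$.

**Proposition 1** *Let $X=[0,1]$, $K\equiv1$, $0<\lambda<1$, and $f\equiv(1-\lambda)/\lambda$. Then for every positive integer $n$, there is a dictionary $G$ for which both sides of (4) equal $(1+\sqrt n)^{-1/2}$.*

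**Proof** Here $\rho_K=1$ and $\phi\equiv1/\lambda$, so $\phi-f\equiv1$. Choose an orthonormal sequence $e_0\equiv1,e_1,e_2,\dots$ in $\mathcal L^2(X)$ and let $G$ consist of the functions $g_j:=e_0+n^{1/4}e_j$, $j\ge1$. Then $s_G^2=1+\sqrt n$. The averages $(g_1+\dots+g_m)/m$ converge to $e_0=K(\cdot,y)$, so $c_{G,K}\le1$. Thus the right-hand side of (4) is at most $(1+\sqrt n)^{-1/2}$.

Each element of $\operatorname{span}_nG$ has the form $\sum_{j\in J}a_jg_j$ with $|J|\le n$. Setting $a:=\sum_{j\in J}a_j$ and using the Cauchy–Schwarz inequality twice, we obtain

$$\Big\|e_0-\sum_{j\in J}a_jg_j\Big\|^2=(1-a)^2+\sqrt n\sum_{j\in J}a_j^2\ge(1-a)^2+\frac{a^2}{\sqrt n}\ge\frac1{1+\sqrt n}.$$

So the left-hand side of (4) is at least $(1+\sqrt n)^{-1/2}$, and equality follows from Theorem 1. □

## 5 Discussion

The main saving comes from stopping at the inequality (5). Turning (5) into a bound on the variation of $\phi-f$ requires the converse of (1), which is a separation theorem. A proof of the Maurey–Jones–Barron theorem must then turn membership in a closed convex hull back into a choice of units. Inequality (6) replaces both passages.

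The standard proofs of that theorem could also be adapted directly to Eq. (2), but they involve more work or give less.

- Sampling as in [6] has to be done at two levels, first for the points $y$ and then for units from finite convex combinations approximating $K(\cdot,y)$. A variance computation and a passage to the limit follow.
- Greedy proofs [7–9, 12] construct a sequence of approximants using relaxation steps or orthogonal projections. The distances $D_k$ require no such construction, and no supremum or infimum has to be attained.
- Arguments of the perceptron or mirror-descent type (see [13]) bound $\|h-wg\|$ by $2ws_G$, and so they lose the constant of [2].

The improved factor takes no additional step. The offset $\sqrt n$ in the definition of $D_k$ is chosen so that $D_0$ cancels the $n$ terms $-\|h\|^2$, which would otherwise be discarded. For approximation by averages of $n$ elements, $1/\sqrt n$ is the best dimension-free factor (see [14]). Networks can do better because their output weights are unconstrained.
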